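# A short proof of the polynomial local optimality condition at nondegenerate vertices of the concave piecewise linear network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nie, Wang and Huang proved that local optimality of a nondegenerate vertex of the concave piecewise linear network flow problem (CPLNFP) can be checked in $O(n(m-n+1))$ operations, where the network has $n$ nodes and $m\ge n$ arcs and the slopes at the vertex are given. This paper gives a short, self-contained proof of their theorem. Near the vertex, the change of cost is a linear function minus a weighted sum of absolute values, so the optimality condition follows from the triangle inequality. No linear programming theory and no classification of the tree arcs is needed. With a standard data structure, the same condition can be checked in $O(m)$ operations. An appendix shows that the problem is coNP-hard if degenerate vertices are allowed.

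**Keywords:** concave piecewise linear; network flow problem; local optimality condition; nondegenerate vertex; triangle inequality

**Mathematics Subject Classification:** 90C26, 90C35, 90C46

## 1. Introduction

Concave arc costs enter the network flow problem (NFP) whenever shipping or production has economies of scale, and such costs are commonly modelled as piecewise linear. Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, connected when directions are ignored. Node $i$ has net supply $b_i$. Arc $a$ has a capacity $u_a>0$ and a continuous concave cost $f_a$ on $[0,u_a]$ with finitely many linear segments. The CPLNFP is

$$
\begin{aligned}
\min\quad & f(x)=\sum_{a\in A}f_a(x_a)\\
\text{s.t.}\quad & \sum_{a\text{ leaving }i}x_a-\sum_{a\text{ entering }i}x_a=b_i,\quad i\in N,\\
&0\le x_a\le u_a,\quad a\in A .
\end{aligned}
\tag{1.1}
$$

Its feasible domain is denoted by $\Omega$. A point $v\in\Omega$ is *locally optimal* if $f(x)\ge f(v)$ for all $x\in\Omega$ near $v$. We assume $m\ge n$, since otherwise $G$ is a tree and $\Omega$ has at most one point.

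Local algorithms for (1.1), such as those in [1, 2], produce vertices of $\Omega$, and one then wants to know whether a vertex is locally optimal. An arc is *active* if its flow is at an interior breakpoint of its cost. With $m_1$ active arcs there are $2^{m_1}$ ways to choose the slopes at the vertex, and each defines a linear NFP. Nie, Wang and Huang [3, Theorems 2–5] showed that these problems need not be examined one by one:

*A nondegenerate vertex is locally optimal if and only if, on every nonbasis arc, the least favourable of the $2^{m_1}$ reduced costs has the sign required for optimality. This extremum, and slopes attaining it, can be found in $O(n)$ operations per arc. The whole check takes $O(n(m-n+1))$ operations.*

The bound is written $O(n(m-n))$ in [3]. We use the exact number $m-n+1$ of nonbasis arcs.

The proof in [3] reduces local optimality to optimality for all the linear NFPs and applies the optimality criterion of the network simplex algorithm. It then follows the change of the node prices from one linear NFP to another. This takes three cases for the arcs outside a cycle, four classes of arcs on the cycle, and separate formulas for the two kinds of nonbasis arc.

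The closest earlier work is in interval linear programming. Inuiguchi and Sakawa [4] studied tests of optimality for a whole family of cost vectors. For interval costs, Hladík [5] showed that the test is polynomial at a nondegenerate basic solution and coNP-complete in general. Together with the reduction in [3, Theorem 1], this gives another proof of polynomiality, which still passes through the family of linear programs.

In this paper we work with $f$ directly. The proof consists of one identity for the cost, one decomposition into cycles, and the triangle inequality. The reduction to linear NFPs, the simplex criterion and the case analysis all disappear. Reduced costs are introduced only afterwards, to recover the statements of [3] in their original form.

The individual ingredients are classical. Testing a concave function along the edges at a vertex goes back at least to Tuy [6]. See also [7] for adjacent extreme flows and [8] for optimality conditions along the edges of a polyhedron. The decomposition into cycles is textbook material [9]. Writing a piecewise linear function with absolute values is the canonical representation of Chua and Kang [10], and it corresponds to the midpoint–radius notation of interval analysis. Our contribution is to combine these ideas into a direct proof and to deduce the $O(m)$ bound.

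Section 2 sets up the notation. Section 3 proves the theorem without using any cited result, and then improves the bound. Appendix A explains why nondegeneracy is assumed.

## 2. Preliminaries

### 2.1. The cost near a feasible point

Fix $v\in\Omega$. Let $\alpha_a$ and $\beta_a$ be the left and right slopes of $f_a$ at $v_a$. If $v_a\in\{0,u_a\}$, both denote the one slope that exists. Put

$$
c_a=\frac{\alpha_a+\beta_a}{2},\qquad w_a=\frac{\alpha_a-\beta_a}{2},\qquad \|d\|=\sum_{a\in A}w_a|d_a|\quad(d\in\mathbb R^A).
$$

Concavity gives $w_a\ge0$, so $\|\cdot\|$ is a seminorm.

A small change $t$ of the flow on arc $a$ changes its cost by $\beta_at$ if $t\ge0$ and by $\alpha_at$ if $t\le0$. In both cases the change equals $c_at-w_a|t|$. Summing over the arcs gives

$$
f(v+d)-f(v)=c\cdot d-\|d\|
\tag{2.1}
$$

for all sufficiently small $d$ with $v+d\in\Omega$.

### 2.2. The basis and its cycles

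The point $v$ is a *nondegenerate vertex*, or nondegenerate basic feasible solution, if

$$
T=\{a\in A: 0<v_a<u_a\}
$$

is a spanning tree of $G$ when directions are ignored. The arcs of $\overline T=A\setminus T$ are the *nonbasis arcs*. For $e\in\overline T$, put $\sigma_e=1$ if $v_e=0$ and $\sigma_e=-1$ if $v_e=u_e$.

A *circulation* is a vector in $\mathbb R^A$ with zero net outflow at every node. Each $e\in\overline T$ closes a unique cycle with $T$. Let $z^e$ be the circulation that sends one unit around this cycle, in the direction for which $z^e_e=\sigma_e$. Its entries are $\pm1$ on the cycle and $0$ elsewhere. In particular, it vanishes on all other nonbasis arcs.

## 3. A short proof of the polynomial condition

Throughout this section $v$ is a nondegenerate vertex, as in [3, Section 3].

### 3.1. Local optimality condition for $v$

**Theorem 1.** *A nondegenerate vertex $v$ is locally optimal for the CPLNFP if and only if*

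$$
c\cdot z^e\ge\|z^e\|\qquad\text{for all }e\in\overline T .
\tag{3.1}
$$

*Proof.* ($\Rightarrow$) For small $\varepsilon>0$ the point $v+\varepsilon z^e$ is feasible, because the flow on $e$ moves into $(0,u_e)$ and the flows on $T$ are strictly between their bounds. Taking $d=\varepsilon z^e$ in (2.1) gives (3.1).

($\Leftarrow$) Let $v+d\in\Omega$. Then $d$ is a circulation, and $d_e=\sigma_e|d_e|$ for every $e\in\overline T$. Hence the circulation $d-\sum_{e\in\overline T}|d_e|z^e$ vanishes outside $T$. It must be zero, since otherwise its support would be a nonempty forest and conservation would fail at a leaf. Thus $d=\sum_{e\in\overline T}|d_e|z^e$, and the triangle inequality and (3.1) give

$$
\|d\|\le\sum_{e\in\overline T}|d_e|\,\|z^e\|\le\sum_{e\in\overline T}|d_e|\,(c\cdot z^e)=c\cdot d .
$$

By (2.1), $f(v+d)\ge f(v)$ whenever $d$ is sufficiently small. □

Condition (3.1) consists of $m-n+1$ inequalities, each involving at most $n$ arcs. So Theorem 1 already shows that local optimality can be checked in polynomial time.

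### 3.2. The extremum of the reduced cost

We now identify (3.1) with the condition in [3]. The cost vectors of the $2^{m_1}$ linear NFPs form the set

$$
\Gamma=\{\gamma\in\mathbb R^A:\gamma_a\in\{\alpha_a,\beta_a\}\text{ for all }a\in A\}.
$$

For any $\gamma\in\mathbb R^A$, the *reduced cost* of arc $(i,j)$ is $r^\gamma_{ij}=\gamma_{ij}+p_j-p_i$, where the prices $p$ are chosen along the tree so that $r^\gamma$ vanishes on $T$. Prices cancel around a cycle, so

$$
\sigma_er^\gamma_e=r^\gamma\cdot z^e=\gamma\cdot z^e\qquad(e\in\overline T).
\tag{3.2}
$$

The sign required in [3] is $r^\gamma_e\ge0$ if $v_e=0$ and $r^\gamma_e\le0$ if $v_e=u_e$. In our notation this is $\sigma_er_e^\gamma\ge0$.

**Theorem 2.** *Let $v$ be a nondegenerate vertex. For every $e\in\overline T$,*

$$
\min_{\gamma\in\Gamma}\sigma_er^\gamma_e=c\cdot z^e-\|z^e\|.
\tag{3.3}
$$

*The minimum is attained by taking $\gamma_a=\beta_a$ where $z^e_a=1$ and $\gamma_a=\alpha_a$ elsewhere. Consequently, $v$ is locally optimal if and only if $\sigma_er^\gamma_e\ge0$ for all $e\in\overline T$ and $\gamma\in\Gamma$.*

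*Proof.* Since $\gamma_a=c_a\pm w_a$, we have $\gamma_az^e_a\ge c_az^e_a-w_a|z^e_a|$, with equality for the stated choice. Summing over $a$ and using (3.2) gives (3.3). The last assertion is then Theorem 1. □

### 3.3. Checking the condition

We count arithmetic operations, comparisons and memory accesses at unit cost. As in [3], the segments containing each $v_a$ are taken as known. If they are not, binary search on the arcs of $T$ adds $O(n\log s)$ operations, where $s\ge2$ bounds the number of segments of each cost. A nonbasis arc always uses its first or last segment.

**Algorithm 1.** Test of a nondegenerate vertex $v$.

1. Compute $T$, $\sigma$, $c$ and $w$. Root $T$, and record the parent and depth of every node.
2. For each $e\in\overline T$, trace its cycle and compute $g_e=c\cdot z^e-\|z^e\|$.
3. If all $g_e\ge0$, report that $v$ is locally optimal. Otherwise return some $z^e$ with $g_e<0$ as a feasible descent direction.

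**Theorem 3.** *Algorithm 1 decides the local optimality of a nondegenerate vertex in $O(n(m-n+1))$ operations. After Step 1, the extremum of the reduced cost of any nonbasis arc, and slopes attaining it, are obtained in $O(n)$ operations.*

*Proof.* Correctness follows from Theorem 1 and (2.1). Step 1 takes $O(m)$ operations. The cycle of $e$ has at most $n$ arcs and is found by climbing from the two ends of $e$ until the paths meet. Hence $g_e$ takes $O(n)$ operations. By Theorem 2, the extremum is $\sigma_eg_e$, and the minimizing $\gamma$ is specified by the arcs of this cycle with $z^e_a=1$. The total bound follows because there are $m-n+1$ nonbasis arcs and $m\le n(m-n+1)$. □

This completes the proof of Theorems 2–5 of [3].

The form of (3.1) also gives a faster test. For this improvement we use a result of Harel and Tarjan [11]: on a random access machine, a rooted tree with $n$ nodes can be preprocessed in $O(n)$ time so that the nearest common ancestor of any two nodes is found in $O(1)$ time.

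**Corollary 1.** *Given the slopes at a nondegenerate vertex, its local optimality can be decided in $O(m)$ operations.*

*Proof.* One pass down the tree gives the prices $p$ for the cost vector $c$. It also gives, for each node $i$, the sum $D_i$ of the weights $w_a$ on the path from the root to $i$. Let $e=(i,j)\in\overline T$, and let $k$ be the nearest common ancestor of $i$ and $j$. By (3.2) and $w_e=0$,

$$
g_e=\sigma_e(c_e+p_j-p_i)-(D_i+D_j-2D_k).
$$

Each $g_e$ therefore takes $O(1)$ operations. □

### 3.4. An example

**Example 1.** Consider the instance in [3, Examples 1 and 3], in which 7 units are sent from node 1 to node 6. The nonbasis arcs of the vertex $v$ are $(1,3)$, $(3,4)$ and $(4,6)$.

| Arc | (1,2) | (1,3) | (2,3) | (2,4) | (3,4) | (3,5) | (4,6) | (5,6) |
|---|---|---|---|---|---|---|---|---|
| $u$ | 6 | 4 | 3 | 4 | 5 | 8 | 2 | 7 |
| $v$ | 3 | 4 | 1 | 2 | 0 | 5 | 2 | 5 |
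| $c$ | 4 | 4 | 2.5 | 4.5 | 4 | 3 | 3 | 5 |
| $w$ | 1 | 0 | 0.5 | 1.5 | 0 | 1 | 0 | 1 |
| $z^{13}$ | 1 | −1 | 1 | 0 | 0 | 0 | 0 | 0 |
| $z^{34}$ | 0 | 0 | 1 | −1 | 1 | 0 | 0 | 0 |
| $z^{46}$ | 0 | 0 | 1 | −1 | 0 | 1 | −1 | 1 |

The table gives

$$
g_{13}=2.5-1.5=1,\qquad g_{34}=2-2=0,\qquad g_{46}=3-4=-1 .
$$

The extrema $\sigma_eg_e$ are $-1$, $0$ and $1$, in agreement with [3]. Since $g_{46}<0$, the vertex is not locally optimal, and $z^{46}$ is a feasible descent direction.

## 4. Conclusion

At a nondegenerate vertex, the local optimality condition of Nie, Wang and Huang follows from the triangle inequality. It says that the signed reduced cost of each nonbasis arc, computed from the mean slopes, is at least the tree distance between its ends, where the length of a tree arc is half its drop in slope. This form gives the extrema and the complexity bound of [3], as well as a linear-time test.

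## Appendix

### A. The role of nondegeneracy

Degenerate vertices were left for further study in [3]. This appendix shows that no polynomial test covers all of them unless P = NP. The result is a network counterpart of the hardness result in [5], and it is not used in Section 3.

A *mixed graph* has both directed arcs and undirected edges. A cycle in it repeats no node, arc or edge, and follows each arc in its own direction. Arkin and Papadimitriou [12] proved that it is NP-complete to decide whether a mixed graph with given lengths $\ell$ has a cycle of negative length.

**Proposition 1.** *Deciding whether a given, possibly degenerate, vertex of a CPLNFP with rational data is locally optimal is coNP-hard, even if every cost has at most two segments.*

*Proof.* Take a mixed graph with lengths $\ell$. Replace each undirected edge of nonnegative length by two opposite arcs of that length. The only additional cycles are these pairs, and they are not negative. Make the graph connected by adding a new node with an arc of length $0$ to every other node, which creates no cycle.

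The remaining undirected edges are all negative. If they contain a cycle, the answer is known at once, so assume that they form a forest $F$. Orient $F$ arbitrarily and set

$$
\begin{aligned}
&u_a=2,\quad v_a=1,\quad f_a(x)=\ell_a(|x-1|-1) &&(a\in F),\\
&u_a=1,\quad v_a=0,\quad f_a(x)=\ell_ax &&(a\notin F).
\end{aligned}
$$

These costs are concave because $\ell_a<0$ on $F$. Let $b_i$ be the net outflow of $v$ at node $i$, so that $v\in\Omega$. If both $v+d$ and $v-d$ are feasible, then $d$ is a circulation supported on the forest $F$, so $d=0$. Thus $v$ is a vertex. For every $v+d\in\Omega$,

$$
f(v+d)-f(v)=\sum_{a}\ell_a|d_a|.
\tag{A.1}
$$

If the mixed graph has a negative cycle, sending any small positive amount around it is feasible and lowers the cost by (A.1).

Suppose instead that it has no negative cycle, and let $v+d\in\Omega$. Reverse the arcs with $d_a<0$, all of which lie in $F$. The numbers $|d_a|$ then form a nonnegative circulation. Repeatedly subtracting the largest possible multiple of a directed cycle in its support writes it as a nonnegative combination of directed cycles. Each of these is a cycle of the mixed graph, since every edge of $F$ has received just one direction. The right side of (A.1) is the same combination of their lengths, so it is nonnegative.

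Hence $v$ is locally optimal if and only if the mixed graph has no negative cycle. □
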